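\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OPTf}{\mathit{OPT}_{\!f}}

\title{Cluster and Assign: A Short Proof of the $(1+4\rho)$ Guarantee\\ for Fair $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair clustering asks that each protected group be represented in every cluster within prescribed proportions. For Euclidean $k$-means, Song, Mo, Yang and Ding showed that a $\rho$-approximation for the unconstrained problem yields a fractional fair solution of ratio $1+4\rho+O(\epsilon)$, which can be rounded with constant violation. Their algorithm builds an approximate centroid set, solves a linear program over it, and merges the resulting clusters. We show that the theorem needs none of these steps. Ordinary $k$-means centers, followed by an optimal fair assignment, already achieve the ratio $1+(1+\sqrt{\rho})^2\le 1+4\rho$ in every dimension. The proof is one application of the centroid identity followed by the triangle inequality, and the rounding is proved directly by counting equations. The same ratio holds for $k$-sparse Wasserstein barycenters, and for strictly fair $k$-means with no violation.
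\end{abstract}

\section{Introduction}

The $k$-means objective is a standard way to summarize data in machine learning. In its vanilla form, one chooses $k$ centers in $\mathbb{R}^d$ and every point pays the squared distance to the closest one. When the points represent people, the composition of the clusters also matters. The \textbf{$(\alpha,\beta)$-fair $k$-means} problem \cite{CKLV,Bera} therefore bounds, from above and below, the share of each of $m$ groups in every cluster.

Bera et al.~\cite{Bera} proposed to compute centers with a $\rho$-approximate vanilla algorithm and then assign the points fairly by linear programming (LP). They proved the ratio $(2+\sqrt\rho)^2$, with a small additive violation after rounding. B\"ohm et al.~\cite{Bohm} reached the same ratio without violation when all groups must have equal shares, and Yang and Ding~\cite{YD} reached it for the related \textbf{$k$-sparse Wasserstein Barycenter (WB)} problem. Song et al.~\cite{Song} lowered the ratio to $1+4\rho+O(\epsilon)$ in constant dimension. Their ``Relax and Merge'' algorithm solves a fair LP over Matou\v{s}ek's approximate centroid set~\cite{Mat} and then clusters the centroids of the LP solution. Recently, Cheng et al.~\cite{Cheng} obtained $1+2\rho+\epsilon$ by regularizing this relaxation and solving it with a Frank--Wolfe method. They also proved that any constant ratio below $3$ is NP-hard to achieve.

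\textbf{Why are vanilla centers good enough?}
Fair clusters need not be Voronoi cells, so both \cite{Song} and \cite{Cheng} build fairness into the choice of centers. However, the gap between $(2+\sqrt\rho)^2$ and $1+4\rho$ can be closed by the analysis alone. Bera et al.\ move each optimal fair cluster, as a whole, to the vanilla center nearest to its own center, and they bound the new distances point by point. This charges every point as if the center had moved directly away from it. But an optimal center is the centroid of its cluster, so the cross terms in the squared distances sum to zero.

\textbf{Our key ideas and main results.}
We keep the centers and the comparison assignment of Bera et al., and evaluate that assignment exactly with the centroid identity. This gives the ratio $1+(1+\sqrt\rho)^2\le 1+4\rho$. Song et al.\ use the same identity, but on relaxed clusters that their algorithm must first compute. We apply it to the optimal clusters, which occur only in the analysis. The centroid set, the large LP and the merging step all disappear, together with $\epsilon$ and the restriction on $d$.

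To round with overlapping groups, \cite{Song} and \cite{Cheng} invoke \cite{Bera}, whose proof invokes a theorem on degree-bounded matroid bases~\cite{KLS}. We use the underlying counting method of Beck and Fiala~\cite{BF} directly. The complete proof of the main theorem of \cite{Song} is Section~\ref{sec-main}.

We add three extensions, none of which is needed for that proof. Sections~\ref{sec-wb} and~\ref{sec-strict} obtain the same ratio for $k$-sparse WB and for strictly fair $k$-means. For small $\rho$ this ratio is weaker than that of \cite{Cheng}, but Appendix~\ref{sec-proj} shows that one convex quadratic program gives $2+\rho\le 1+2\rho$, again without a centroid set. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Proved ratios. ``General'' means a fair fractional solution, or an integral one with bounded violation.}
\label{tab}
\begin{tabular}{lccl}
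\toprule
\textbf{Source} & \textbf{Ratio} & \textbf{At $\rho=1+\epsilon$} & \textbf{Setting}\\
\midrule
Bera et al.~\cite{Bera} & $(2+\sqrt\rho)^2$ & $9+O(\epsilon)$ & general\\
Song et al.~\cite{Song} & $1+4\rho+O(\epsilon)$ & $5+O(\epsilon)$ & general, WB\\
Song et al.~\cite{Song} & $2+6\rho$ & $8+O(\epsilon)$ & strictly fair, no violation\\
Cheng et al.~\cite{Cheng} & $1+2\rho+\epsilon$ & $3+O(\epsilon)$ & general, WB\\
\midrule
Theorems~\ref{thm-main} and~\ref{thm-wb} & $1+(1+\sqrt\rho)^2$ & $5+O(\epsilon)$ & general, WB\\
Theorem~\ref{thm-strict} & $1+(1+\sqrt\rho)^2$ & $5+O(\epsilon)$ & strictly fair, no violation\\
Theorem~\ref{thm-proj} & $2+\rho$ & $3+\epsilon$ & general, WB\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Other related works on $k$-means.}
The vanilla algorithm is a black box throughout. Local search achieves $\rho=1+\epsilon$ in fixed dimension \cite{CKM,FRS}, and $\rho=4+\epsilon$ is available in arbitrary dimension (see \cite{Byrka}).

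\section{Preliminaries}

\textbf{Notations.}
The input $P$ consists of $n$ points in $\mathbb{R}^d$, where $d$ is arbitrary. Distinct points, or distinct centers, may share a location. The groups $P^{(1)},\dots,P^{(m)}$ cover $P$, and $\Delta\ge1$ is the largest number of groups containing one point. Each point has a mass $\mu(p)>0$, which equals $1$ except when we discuss barycenters. For a finite set $S$, let $\NN(a,S)$ be a point of $S$ nearest to $a$, and let $\dist(a,S)=\|a-\NN(a,S)\|$. The vanilla cost of $S$ is
\[
V(S)=\sum_{p\in P}\mu(p)\,\dist(p,S)^2 .
\]
A $\rho$-approximate vanilla algorithm ($\rho\ge1$) returns at most $k$ centers that minimize $V$ up to the factor $\rho$.

An \textbf{assignment matrix} is a map $\phi:P\times S\to\mathbb{R}_{\ge0}$ with row sums $\sum_s\phi(p,s)=\mu(p)$. Its column $\phi(\cdot,s)$ is the cluster of $s$. We write
\[
w(s)=\sum_{p\in P}\phi(p,s),\qquad
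w^{(i)}(s)=\sum_{p\in P^{(i)}}\phi(p,s),\qquad
\Cost(P,S,\phi)=\sum_{p,s}\phi(p,s)\|p-s\|^2 .
\]

\begin{problem}[$(\alpha,\beta)$-fair $k$-means \cite{Bera}]
\label{pro-fair}
Given $\alpha,\beta\in[0,1]^m$, choose at most $k$ centers $S\subset\mathbb{R}^d$ and an assignment matrix $\phi$ of minimum cost, subject to
\begin{equation}
\label{eq-fair}
\beta_i\,w(s)\le w^{(i)}(s)\le\alpha_i\,w(s)\qquad\text{for all } s\in S,\ i\in[m].
\end{equation}
The instance is \textbf{strictly fair} if the groups are disjoint and of equal size, and $\alpha_i=\beta_i=1/m$ for all $i$.
\end{problem}

We assume that the instance is feasible. A solution is \textbf{integral} if all entries of $\phi$ are $0$ or $1$; a \textbf{fractional} solution has no such restriction. The respective optima are $\OPT$ and $\OPTf\le\OPT$. For fixed $S$, the cheapest fair fractional assignment $\phi^*_S$ is the solution of an LP with at most $nk$ variables.

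An assignment has \textbf{violation} at most $\lambda$ if both inequalities in (\ref{eq-fair}) hold up to an additive $\lambda$. As in \cite{Bera,Song}, a constant violation is one bounded in terms of $\Delta$ alone.

Our geometric tool is the folklore centroid identity.

\begin{proposition}
\label{prop}
Let $x(p)\ge0$ be weights with total $W>0$ and centroid $c=\frac1W\sum_p x(p)\,p$. Then, for every $a\in\mathbb{R}^d$,
\[
\sum_p x(p)\|p-a\|^2=\sum_p x(p)\|p-c\|^2+W\|c-a\|^2 .
\]
\end{proposition}
\begin{proof}
Expand $\|(p-c)+(c-a)\|^2$ and use $\sum_p x(p)(p-c)=0$.
\end{proof}

Moving a center to the centroid of its cluster thus never raises the cost, and it does not affect (\ref{eq-fair}). So centers may be confined to the convex hull of $P$, and both optima are attained by compactness. We fix an optimal fractional solution $(T,\psi)$ with no empty clusters, in which each $t\in T$ is the centroid of its cluster $\psi(\cdot,t)$.

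Finally, for finitely supported probability distributions $A$ and $B$, a transport plan is a nonnegative matrix $F$ with marginals $A$ and $B$. The squared Wasserstein distance $\mathcal{W}^2(A,B)$ is the minimum of $\sum_{a,b}F(a,b)\|a-b\|^2$ over such plans.

\begin{problem}[$k$-sparse WB]
\label{pro-wb}
Given finitely supported probability distributions $P^{(1)},\dots,P^{(m)}$ on $\mathbb{R}^d$, minimize $\sum_i\mathcal{W}^2(P^{(i)},B)$ over probability distributions $B$ with at most $k$ atoms.
\end{problem}

\section{The ``Cluster and Assign'' Framework}

Algorithm~\ref{alg-main} is the two-stage procedure of Bera et al.~\cite{Bera}, in which the centers are chosen without looking at the groups. The next theorem contains Theorem~1 of \cite{Song}, including the violation bounds stated in that paper.

\begin{theorem}
\label{thm-main}
For every instance of Problem~\ref{pro-fair} and every $\rho$-approximate vanilla algorithm, Algorithm~\ref{alg-main} returns a fair fractional solution of cost at most
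\[
\big(1+(1+\sqrt\rho)^2\big)\,\OPTf\ \le\ (1+4\rho)\,\OPT .
\]
In polynomial time and at no extra cost, this solution can be made integral with violation at most $3\Delta+4$, and at most $2$ if the groups are disjoint.
\end{theorem}

\begin{algorithm}[h]
\caption{\textsc{Cluster and Assign}}
\label{alg-main}
\KwIn{$P$, its groups, $k$, $\alpha$, $\beta$}
\textbf{Cluster:} run the vanilla algorithm on $P$ to get centers $S$\;
\textbf{Assign:} solve the LP for $\phi^*_S$\;
\Return{$(S,\phi^*_S)$}
\end{algorithm}

\subsection{Analysis for the $(\alpha,\beta)$-Fair $k$-means Problem}
\label{sec-main}

Theorem~\ref{thm-main} rests on two lemmas. Lemma~\ref{lem-cost} bounds the cost of assigning fairly to an arbitrary set of centers, and Lemma~\ref{lem-round} performs the rounding.

\begin{lemma}
\label{lem-cost}
For every finite nonempty $S\subset\mathbb{R}^d$,
\[
\Cost(P,S,\phi^*_S)\le \OPTf+\Big(\sqrt{\OPTf}+\sqrt{V(S)}\Big)^2 .
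\]
\end{lemma}
\begin{proof}
Give the whole cluster of each $t\in T$ to the center $\NN(t,S)$; that is, put
\[
\phi(p,s)=\sum_{t:\,\NN(t,S)=s}\psi(p,t).
\]
The inequalities (\ref{eq-fair}) are preserved when columns are added, so $\phi$ is fair. Since $t$ is the centroid of its cluster, Proposition~\ref{prop} gives
\[
\Cost(P,S,\phi)=\sum_{p,t}\psi(p,t)\,\|p-\NN(t,S)\|^2=\OPTf+\sum_{p,t}\psi(p,t)\,\dist(t,S)^2 .
\]
For all $p$ and $t$ we have $\dist(t,S)\le\|t-p\|+\dist(p,S)$. By Minkowski's inequality, the square root of the last sum is therefore at most
\[
\Big(\sum_{p,t}\psi(p,t)\|t-p\|^2\Big)^{1/2}+\Big(\sum_{p,t}\psi(p,t)\,\dist(p,S)^2\Big)^{1/2}
=\sqrt{\OPTf}+\sqrt{V(S)} .
\]
The optimal assignment $\phi^*_S$ costs no more than $\phi$.
\end{proof}

\textbf{Rounding for integral solution.}
Following Beck and Fiala~\cite{BF}, we hold a sum fixed for as long as it has many fractional terms. We use different thresholds for $w(s)$ and $w^{(i)}(s)$, a trade-off that also appears in \cite{CMV}. (Song et al.\ quote the bound $3\Delta+4$ from \cite{Bera}, where it reads $4\Delta+3$. We prove the former, which is never larger.) For disjoint groups we repeat the known flow argument of \cite{Bercea,Song}.

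\begin{lemma}
\label{lem-round}
Let all masses be $1$. Any fair fractional assignment $\phi$ can be rounded in polynomial time, without increasing its cost, to an integral assignment with violation at most $3\Delta+4$. For disjoint groups the bound improves to $2$.
\end{lemma}
\begin{proof}
Suppose that a rounding changes every $w^{(i)}(s)$ by at most $a$ and every $w(s)$ by at most $b$. Since $\alpha_i,\beta_i\in[0,1]$, its violation is at most $a+b$. We achieve $(a,b)=(3\Delta,4)$ in general and $(1,1)$ for disjoint groups.

Call an entry of the current matrix \emph{floating} if it lies in $(0,1)$. Call the sum $w^{(i)}(s)$ \emph{heavy} if it has more than $3\Delta$ floating terms, and the sum $w(s)$ heavy if it has more than $4$. Suppose there are $N\ge1$ floating entries, $N_s$ of them in column $s$. We look for a direction $z\ne0$, supported on the floating entries, that preserves every row sum and every heavy sum. This is a homogeneous linear system in $N$ unknowns, and we count its nontrivial equations.
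\begin{itemize}
\item A row sums to $1$, so it has either no floating entry or at least two. The rows give at most $N/2$ equations.
\item Consider a column with $N_s\ge1$ and with $h$ heavy group sums. Each entry occurs in at most $\Delta$ group sums, so $3\Delta h<\Delta N_s$, and hence $h\le(N_s-1)/3<N_s/2$. The sum $w(s)$ adds one equation only if $N_s\ge5$, and then $h+1\le(N_s+2)/3<N_s/2$. The columns thus give fewer than $N/2$ equations in total.
\end{itemize}
There are fewer equations than unknowns, so $z$ exists. The cost is linear, so we may choose the sign of $z$ such that the cost does not increase along it. Move along $z$ until some floating entry first reaches $0$ or $1$, and repeat. Integral entries never change, so the matrix is integral after at most $n|S|$ steps.

A sum keeps its initial value until the first moment at which it is not heavy. From then on at most $3\Delta$ (respectively $4$) of its terms can change, and each stays in $[0,1]$. This gives $(a,b)=(3\Delta,4)$.

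For disjoint groups, let each $p\in P^{(i)}$ send one unit of flow along the paths $p\to(s,i)\to s\to\text{sink}$, $s\in S$. The first arc has bounds $[0,1]$ and cost $\|p-s\|^2$. The second and third arcs cost nothing, and their bounds are the floor and ceiling of $w^{(i)}(s)$ and of $w(s)$, respectively. Then $\phi$ is a feasible flow. A feasible minimum-cost flow problem with integral supplies and bounds has an integral optimum, computable in polynomial time~\cite{AMO}. This gives $(a,b)=(1,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Since $|T|\le k$, the vanilla centers satisfy $V(S)\le\rho\,V(T)\le\rho\,\OPTf$. Lemma~\ref{lem-cost} then gives the ratio $1+(1+\sqrt\rho)^2$, which is at most $1+4\rho$ because $1\le\sqrt\rho$. Lemma~\ref{lem-round} gives the rounding.
\end{proof}

\textbf{Overall time complexity.}
Algorithm~\ref{alg-main} makes one vanilla call and solves one LP with at most $nk$ variables. The additional LP of \cite{Song}, with $O(n^2\epsilon^{-d}\log(1/\epsilon))$ variables, is not needed. Each rounding step is a Gaussian elimination on a $0/1$ matrix, so $z$ can be taken integral and of polynomial bit length. The step multiplies the common denominator of the entries by the absolute value of one coordinate of $z$, so all bit lengths stay polynomial.

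\subsection{Extension to $k$-sparse Wasserstein Barycenter}
\label{sec-wb}

Lemma~\ref{lem-cost} allows arbitrary masses and compares with the fractional optimum. It therefore applies to barycenters through the correspondence used in \cite{YD,Song}.

\begin{theorem}
\label{thm-wb}
With a $\rho$-approximation for weighted $k$-means, Algorithm~\ref{alg-main} yields a $\big(1+(1+\sqrt\rho)^2\big)$-approximation for Problem~\ref{pro-wb}.
\end{theorem}
\begin{proof}
Let $P$ be the disjoint union of the $m$ supports, let $\mu(p)$ be the probability of the atom $p$, and set $\alpha_i=\beta_i=1/m$. An assignment to $S$ is fair exactly when $w^{(1)}(s)=\dots=w^{(m)}(s)$ for every $s$. These common values form a probability distribution $B$ on $S$, and the rows indexed by $P^{(i)}$ form a transport plan from $P^{(i)}$ to $B$. Conversely, any $m$ plans to a common $B$ stack into a fair assignment of the same total cost. So $\OPTf$ is the optimum of Problem~\ref{pro-wb}, and the distribution defined by $\phi^*_S$ has objective value at most $\Cost(P,S,\phi^*_S)$. Now apply Lemma~\ref{lem-cost} with $V(S)\le\rho\,\OPTf$.
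\end{proof}

\subsection{Strictly Fair $k$-means without Violation}
\label{sec-strict}

For strictly fair instances we avoid violation by letting one group dictate the cluster sizes. Trying each group in this role is an idea of B\"ohm et al.~\cite{Bohm}.

\begin{algorithm}[h]
\caption{\textsc{Strictly Fair Assignment}}
\label{alg-strict}
\KwIn{A strictly fair instance $P$, $k$}
Run the vanilla algorithm on $P$ to get centers $S$\;
\For{$u=1$ \KwTo $m$}{
Let $n_u(s)$ be the number of points $q\in P^{(u)}$ with $\NN(q,S)=s$\;
By one minimum-cost flow per group, find the cheapest integral assignment $\phi_u$ that gives every $s\in S$ exactly $n_u(s)$ points of each group\;
}
\Return{$S$ and the cheapest $\phi_u$}
\end{algorithm}

\begin{theorem}
\label{thm-strict}
Algorithm~\ref{alg-strict} returns an integral solution with no violation and cost at most $\big(1+(1+\sqrt\rho)^2\big)\,\OPT$.
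\end{theorem}
\begin{proof}
Every $\phi_u$ is fair by construction. By the integrality of minimum-cost flows, it costs no more than any fractional assignment with $w^{(i)}(s)=n_u(s)$ for all $i$ and $s$. We exhibit such an assignment.

Fix an optimal integral solution. Let $C_q$ be the cluster containing the point $q$, and let $c_q$ be its centroid. Each $q\in P^{(u)}$ collects mass $m/|C_q|$ from every point of $C_q$ and delivers it to $\NN(q,S)$. A cluster $C$ has $|C|/m$ points of each group. Hence every point gives away one unit in total, and every $q\in P^{(u)}$ delivers one unit of each group, as required. By Proposition~\ref{prop}, the cost is
\[
\sum_{q\in P^{(u)}}\frac{m}{|C_q|}\sum_{p\in C_q}\|p-\NN(q,S)\|^2
=\OPT+m\sum_{q\in P^{(u)}}\|c_q-\NN(q,S)\|^2 .
\]
Average over $u\in[m]$, and use $\|c_q-\NN(q,S)\|\le\|c_q-q\|+\dist(q,S)$ with Minkowski's inequality. The cheapest $\phi_u$ costs at most
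\[
\OPT+\sum_{q\in P}\|c_q-\NN(q,S)\|^2\le\OPT+\Big(\sqrt{\OPT}+\sqrt{V(S)}\Big)^2 ,
\]
and $V(S)\le\rho\,\OPT$.
\end{proof}

\section{Conclusion}

The ratio $1+4\rho$ for fair $k$-means is already achieved by centers that ignore fairness. The reason is that unions of fair clusters are fair and optimal centers are centroids. This is a worst-case statement, and it is compatible with the lower empirical costs that Song et al.\ report for their algorithm. A natural next question is whether strictly fair $k$-means admits the ratio $2+\rho$ of Appendix~\ref{sec-proj} with an integral solution and no violation.

\appendix

\section{The Ratio $2+\rho$ by One Projection}
\label{sec-proj}

This appendix is not used above. It shows that centroid sets can also be avoided for the sharper guarantee of Cheng et al. We take the merging step from \cite{Song}, the use of first-order optimality to bound its cost from \cite{Cheng}, and the encoding of a clustering as a doubly stochastic matrix from \cite{PW}.

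Let $\mathcal{M}$ be the polytope of matrices $M:P\times P\to\mathbb{R}_{\ge0}$ in which row $p$ sums to $\mu(p)$, column $q$ sums to $\mu(q)$, and every column satisfies (\ref{eq-fair}). The centroid of column $q$ is
\[
y_q=\frac1{\mu(q)}\sum_pM(p,q)\,p ,
\]
which is linear in $M$. Assume that $\rho$ is rational, and put $\gamma=1+1/\rho$. The algorithm has three steps.
\begin{enumerate}
\item Choose $M\in\mathcal{M}$ minimizing $\sum_q\mu(q)\|y_q-\gamma q\|^2$.
\item Run the vanilla algorithm on the points $y_q$, with masses $\mu(q)$, to get centers $S$.
\item Return $(S,\phi^*_S)$.
\end{enumerate}
Step~1 minimizes a rational convex quadratic function over a rational polytope, which can be done exactly in polynomial time~\cite{KTK}.

\begin{theorem}
\label{thm-proj}
The returned solution satisfies $\Cost(P,S,\phi^*_S)\le(2+\rho)\,\OPTf$.
\end{theorem}
\begin{proof}
For maps $f,g:P\times T\to\mathbb{R}^d$, put $\langle f,g\rangle=\sum_{q,t}\psi(q,t)\,f(q,t)\cdot g(q,t)$ and $\|f\|^2=\langle f,f\rangle$. Let $X(q,t)=q$, $Y(q,t)=y_q$ and $Z(q,t)=t$. Each $t$ is the centroid of its cluster, so
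\[
\langle X,Z\rangle=\|Z\|^2,\qquad \OPTf=\|X-Z\|^2=\|X\|^2-\|Z\|^2 .
\]
Giving column $q$ of $M$ to $\NN(y_q,S)$, for every $q$, is a fair assignment. By Proposition~\ref{prop}, it costs
\[
\sum_{p,q}M(p,q)\|p-y_q\|^2+\sum_q\mu(q)\,\dist(y_q,S)^2 .
\]
The first term equals $\|X\|^2-\|Y\|^2$, by Proposition~\ref{prop} with $a=0$. The second is at most $\rho\sum_q\mu(q)\,\dist(y_q,T)^2\le\rho\|Y-Z\|^2$. Thus
\begin{equation}
\label{eq-merge}
\Cost(P,S,\phi^*_S)\le\|X\|^2-\|Y\|^2+\rho\,\|Y-Z\|^2 .
\end{equation}

Let $w(t)=\sum_p\psi(p,t)$ and $M'(p,q)=\sum_t\psi(p,t)\psi(q,t)/w(t)$. This matrix has the required row and column sums, and its columns are nonnegative combinations of fair columns. So $M'\in\mathcal{M}$, and in particular Step~1 is feasible. Column $q$ of $M'$ has centroid $y'_q=\sum_t\psi(q,t)\,t/\mu(q)$. The objective of Step~1 has nonnegative derivative at $M$ in the direction $M'-M$, so
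\[
0\le\sum_q\mu(q)\,(y_q-\gamma q)\cdot(y'_q-y_q)=\langle Y-\gamma X,\,Z-Y\rangle .
\]
Using $2\langle X,Y\rangle\le\|X\|^2+\|Y\|^2$, we obtain
\begin{align*}
\|Y-Z\|^2&\le\|Y-Z\|^2+2\langle Y-\gamma X,\,Z-Y\rangle\\
&=2\gamma\langle X,Y\rangle-\|Y\|^2-(2\gamma-1)\|Z\|^2\\
&\le\gamma\|X\|^2+(\gamma-1)\|Y\|^2-(2\gamma-1)\|Z\|^2 .
\end{align*}
Multiplying by $\rho$ gives $\rho\|Y-Z\|^2\le(\rho+1)\|X\|^2+\|Y\|^2-(\rho+2)\|Z\|^2$. By (\ref{eq-merge}), the cost is at most $(\rho+2)\big(\|X\|^2-\|Z\|^2\big)=(2+\rho)\,\OPTf$.
\end{proof}

For unit masses, Lemma~\ref{lem-round} rounds this solution with the violation bounds of Theorem~\ref{thm-main}. The correspondence in the proof of Theorem~\ref{thm-wb} gives the ratio $2+\rho$ for $k$-sparse WB as well.

\end{document}
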